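\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\MRD}{\mathrm{MRD}}
\newcommand{\KMRD}{\mathrm{KMRD}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}

\title{Mutual Regression Distance via One-Sided Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual regression distance (MRD) of Qiao and Fan compares two samples by regressing each on the other under a spectral-norm constraint. Their main theorem states that MRD is a pseudometric, and two further theorems bound the effect of Gaussian noise on MRD and on kernel MRD. However, the three results are obtained by three separate matrix computations. In this paper, we prove the main theorem from a one-line inequality for a single regression. The triangle inequality then yields both noise bounds at once, with no estimate on kernel matrices. All three theorems are recovered at full strength, and the kernel bound becomes smaller and holds with higher probability. We also show that MRD is the norm of a difference of two functions, which explains the pseudometric axioms without any gluing of regressions.
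\end{abstract}

\section{Introduction}
Distances between samples are basic tools in clustering, generative modeling, and domain adaptation. Many of them are defined as the error left after one sample has been fitted to the other as well as possible. For such a distance, one wants to know that it obeys the triangle inequality and that noise in the data does not change it much.

MRD, proposed by \citet{qiao2025}, fits each sample by linear combinations of the other. Their Theorem 3.5 shows that it is a pseudometric. The proof stacks the two residuals in a block matrix, inserts intermediate terms, regroups the blocks crosswise, and applies a gluing lemma, with six coefficient matrices in the computation.

Robustness is treated in their Theorems 4.1 and 4.3, and neither proof uses the triangle inequality for MRD. The linear case is a second block-matrix computation. The kernel case starts from an entrywise perturbation bound for kernel matrices and three auxiliary lemmas. It then splits the coefficients into positive and negative parts and estimates ten terms.

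In this work, we separate the two regressions at the outset, and we let the triangle inequality carry out the perturbation analysis. This gives the following.
\begin{itemize}
\item We prove the pseudometric theorem in a few lines, for samples of arbitrary sizes, with two coefficient matrices and no block matrices (Theorem \ref{thm:main}).
\item We give a dual formula from which the same axioms can be read off (Theorem \ref{thm:dual}). The other results do not depend on it.
\item We derive both robustness theorems from one Lipschitz estimate (Theorem \ref{thm:noise}). For a small noise level $\sigma$, the kernel bound improves from order $\sqrt{\sigma}$ to order $\sigma$.
\end{itemize}
No result of \citet{qiao2025} is used in the proofs.

\medskip
\noindent\textbf{Notations}\hspace{1em} Matrices are real, and a sample is a matrix whose columns are the data points. The Euclidean, Frobenius, spectral, and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$. A \emph{contraction} is a possibly rectangular matrix $\bm S$ with $\|\bm S\|_2\le 1$. A product of contractions is a contraction. A contraction also satisfies $\|\bm E\bm S\|_F\le\|\bm E\|_F$, because it lengthens no row of $\bm E$.

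\section{Preliminaries and Related Work}
This section recalls MRD and the two older constructions closest to our argument.

\paragraph{Mutual regression distance} For $\X\in\mathbb R^{m\times n_1}$ and $\Y\in\mathbb R^{m\times n_2}$, \citet{qiao2025} define
\begin{equation}\label{eq:mrd}
\MRD(\X,\Y)=\min_{\|\bm S\|_2\le1,\ \|\bm S'\|_2\le1}\sqrt{\tfrac12\|\X-\Y\bm S\|_F^2+\tfrac12\|\Y-\X\bm S'\|_F^2}.
\end{equation}
They call the two weights $w_1$ and $w_2$. Their noise bounds contain a factor $\sqrt{w_1+w_2}=1$, which we omit.

\paragraph{Shape metrics} Minimizing $\|\X-\Y\bm U\|_F$ over a compact group of orthogonal matrices gives the Procrustes distance and its relatives. \citet[Proposition 1]{williams2021} prove the triangle inequality for these distances by composing optimal alignments. Their proposition does not cover MRD, since contractions do not form a group of isometries.

\paragraph{Le Cam distance} The deficiency of \citet{lecam1964} is the least error made in simulating one statistical experiment from another by a Markov kernel. It obeys a one-sided triangle inequality, and symmetrizing it gives a pseudometric. Le Cam's randomization criterion describes it dually through differences of risks. See \citet{mariucci2016} for a survey.

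\medskip
The device of multiplying two coefficient matrices is therefore not new, and it is also the gluing step of \citet{qiao2025}. The plan of treating one direction first and symmetrizing afterwards is borrowed from Le Cam's theory. Our direct proof of the main theorem is simpler because this plan removes the coupled computation around the gluing step. Theorem \ref{thm:dual}, a matrix analogue of the randomization criterion, removes the gluing step itself, at the price of the minimax theorem. We know of no earlier proofs of the three theorems on MRD other than the original ones.

\section{Mutual Regression Distance}
We first express MRD through a single regression problem and state the main theorem. We then turn to its dual and kernel forms.

\subsection{One-sided regression problem}
\begin{definition}[One-sided regression error]
For $\X\in\mathbb R^{m\times n_1}$ and $\Y\in\mathbb R^{m\times n_2}$, let
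\[
\delta(\X,\Y)=\min\left\{\|\X-\Y\bm S\|_F:\ \bm S\in\mathbb R^{n_2\times n_1},\ \|\bm S\|_2\le 1\right\}.
\]
\end{definition}
The minimum is attained by compactness. The two summands in \eqref{eq:mrd} involve different variables, so they can be minimized separately. Hence MRD is the length of a vector in the plane:
\begin{equation}\label{eq:split}
\MRD(\X,\Y)=\|\bm v(\X,\Y)\|,\qquad \bm v(\X,\Y)=\tfrac1{\sqrt2}\big(\delta(\X,\Y),\,\delta(\Y,\X)\big).
\end{equation}

\begin{theorem}[Pseudometric property]\label{thm:main}
Let $\X,\Y,\Z$ be samples in $\mathbb R^m$, of possibly different sizes. Then we have:
\begin{itemize}
\item Non-negativity: $\MRD(\X,\Y)\ge0$ and $\MRD(\X,\X)=0$.
\item Symmetry: $\MRD(\X,\Y)=\MRD(\Y,\X)$.
\item Triangle inequality: $\MRD(\X,\Z)\le\MRD(\X,\Y)+\MRD(\Y,\Z)$.
\end{itemize}
\end{theorem}
The case of equal sizes is Theorem 3.5 of \citet{qiao2025}. The proof, in Appendix \ref{app:main}, rests on the identity $\X-\Z\bm T\bm S=(\X-\Y\bm S)+(\Y-\Z\bm T)\bm S$.

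Qiao and Fan remark without proof that the same axioms hold for their tightened variant $\MRD_t$, whose constraints are $\|\bm S\|_F,\|\bm S'\|_F\le1$. We do not include that variant, because the first axiom fails for it.
\begin{example}
Every $\bm S\in\mathbb R^{2\times2}$ with $\|\bm S\|_F\le1$ satisfies $\|\bm I_2-\bm S\|_F\ge\sqrt2-1$. Hence $\MRD_t(\bm I_2,\bm I_2)>0$.
\end{example}

\subsection{Dual form}
Let $\mathcal B=\{\bm A\in\mathbb R^{m\times n}:\|\bm A\|_F\le1\}$. To a sample $\X\in\mathbb R^{m\times n}$ we attach the function $h_{\X}(\bm A)=\|\X^\top\bm A\|_*$ on $\mathcal B$. For a continuous $f:\mathcal B\to\mathbb R$ with $f(\bm 0)=0$, we set
\[
N(f)=\sqrt{\tfrac12(\max f)^2+\tfrac12(\max(-f))^2}.
\]
\begin{theorem}[MRD is induced by a norm]\label{thm:dual}
$N$ is a norm on the space of such functions, and all $\X,\Y\in\mathbb R^{m\times n}$ satisfy
\[
\delta(\X,\Y)=\max_{\mathcal B}\,(h_{\X}-h_{\Y}),\qquad \MRD(\X,\Y)=N(h_{\X}-h_{\Y}).
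\]
\end{theorem}
Any expression of the form $N(h_{\X}-h_{\Y})$ is a pseudometric. Appendix \ref{app:dual} thus gives a second, independent proof of Theorem 3.5 of \citet{qiao2025}.

\subsection{Kernel MRD}\label{sec:kernel}
Let $\phi$ map $\mathbb R^m$ into a real Hilbert space, and apply it to samples column by column. Kernel MRD is $\KMRD(\X,\Y)=\MRD(\phi(\X),\phi(\Y))$. The feature vectors of any three samples span a finite-dimensional subspace, and in an orthonormal basis of that subspace they form ordinary matrices. Theorem \ref{thm:main} therefore holds for KMRD as well.

\section{Theoretical Analysis}
We now consider perturbed data. The triangle inequality lets us compare each sample with its own perturbed copy, and for that comparison the identity matrix is a good enough coefficient matrix.

Throughout this section, $\X_i,\bm\Delta_i\in\mathbb R^{m\times n_i}$ and $\tilde\X_i=\X_i+\bm\Delta_i$ for $i=1,2$, and $n=\max\{n_1,n_2\}$.

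\begin{lemma}[Lipschitz estimate]\label{lem:lip}
If $\phi$ is $L$-Lipschitz, then
\[
\big|\KMRD(\tilde\X_1,\tilde\X_2)-\KMRD(\X_1,\X_2)\big|\le L\big(\|\bm\Delta_1\|_F+\|\bm\Delta_2\|_F\big).
\]
\end{lemma}

For Gaussian noise, it remains only to bound one chi-squared variable.

\begin{theorem}[Robustness of MRD and kernel MRD]\label{thm:noise}
Let the entries of $\bm\Delta_1$ and $\bm\Delta_2$ be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Fix $t>0$ and write $\xi_k=\sqrt{k+2\sqrt{kt}+2t}$. With probability at least $1-e^{-t}$, both of the following hold.
\begin{itemize}
\item[(a)] $\big|\MRD(\tilde\X_1,\tilde\X_2)-\MRD(\X_1,\X_2)\big|\le2\sigma\xi_{mn}$.
\item[(b)] For the Gaussian kernel $\mathcal K(\bm x,\bm y)=\exp(-\|\bm x-\bm y\|^2/(2r^2))$ with $r>0$,
\[
\big|\KMRD(\tilde\X_1,\tilde\X_2)-\KMRD(\X_1,\X_2)\big|\le\frac{2\sigma\xi_{mn}}{r}\le2\sqrt{\varepsilon n_1n_2}.
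\]
Here $\varepsilon=r^{-2}\big[(\sigma\xi_m+D/\sqrt2)^2-D^2/2\big]$, and $D$ is the largest distance between two columns of $[\X_1,\X_2]$.
\end{itemize}
\end{theorem}

Part (a) is Theorem 4.1 of \citet{qiao2025}, with the stated probability $1-e^{-t}$; the original argument reaches $(1-e^{-t})^2$. The outer bound in part (b) is their Theorem 4.3, where the probability is only $1-(n_1+n_2)^2e^{-t}$. When $D>0$, that bound has order $\sqrt\sigma$ as $\sigma\to0$. The middle bound is linear in $\sigma$ and does not depend on $D$.

\section{Conclusion}
This work reduced the pseudometric property of MRD to one inequality for a single regression. The two robustness theorems then became consequences of the triangle inequality, with a sharper bound in the kernel case. We also identified a norm that induces MRD. These results concern the exact minimum in \eqref{eq:mrd}, and we make no claim about its heuristic approximations.

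\appendix

\section{Proof for Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Non-negativity and symmetry are immediate from \eqref{eq:split}, and $\bm S=\bm I$ gives $\delta(\X,\X)=0$. Let the contractions $\bm S$ and $\bm T$ attain $\delta(\X,\Y)$ and $\delta(\Y,\Z)$. Since $\bm T\bm S$ and $\bm S$ are contractions,
\[
\delta(\X,\Z)\le\|\X-\Z\bm T\bm S\|_F=\|(\X-\Y\bm S)+(\Y-\Z\bm T)\bm S\|_F\le\delta(\X,\Y)+\delta(\Y,\Z).
\]
The same holds with $\X$ and $\Z$ exchanged, so $\bm 0\le\bm v(\X,\Z)\le\bm v(\X,\Y)+\bm v(\Y,\Z)$ in both coordinates. Taking Euclidean lengths gives the triangle inequality.
\end{proof}

\section{Proof for Theorem \ref{thm:dual}}\label{app:dual}
We use two classical facts. The first is the minimax theorem \citep{sion1958}: for a function on a product of two nonempty compact convex subsets of Euclidean spaces that is affine in each variable, $\min\max=\max\min$. The second follows from the singular value decomposition: for a square matrix $\bm M$, the maximum of $\tr(\bm M\bm S)$ equals $\|\bm M\|_*$, whether $\bm S$ ranges over contractions or over orthogonal matrices.

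\begin{proof}
The quantities $\max f$ and $\max(-f)$ are non-negative, subadditive, and positively homogeneous in $f$. They are exchanged by $f\mapsto-f$, and both vanish only for $f=0$. Hence $N$ is a norm. By the two facts above,
\[
\delta(\X,\Y)=\min_{\|\bm S\|_2\le1}\ \max_{\bm A\in\mathcal B}\ \tr\big(\bm A^\top(\X-\Y\bm S)\big)=\max_{\bm A\in\mathcal B}\big(\tr(\X^\top\bm A)-\|\Y^\top\bm A\|_*\big).
\]
Replacing $\bm A$ by $\bm A\bm U$ with $\bm U$ orthogonal preserves both $\mathcal B$ and the last term. Maximizing over $\bm U$ turns the first term into $\|\X^\top\bm A\|_*$. Thus $\delta(\X,\Y)=\max(h_{\X}-h_{\Y})$, and \eqref{eq:split} gives the formula for MRD.
\end{proof}

\section{Proof for Lemma \ref{lem:lip}}
\begin{proof}
Taking $\bm S=\bm S'=\bm I$ in \eqref{eq:mrd} gives
\[
\KMRD(\tilde\X_i,\X_i)\le\|\phi(\tilde\X_i)-\phi(\X_i)\|_F\le L\|\bm\Delta_i\|_F.
\]
Since KMRD is a pseudometric (Section \ref{sec:kernel}), the left side in the lemma is at most $\KMRD(\tilde\X_1,\X_1)+\KMRD(\tilde\X_2,\X_2)$.
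\end{proof}

\section{Proof for Theorem \ref{thm:noise}}
Like the original proofs, we use the tail bound of \citet[Lemma 1]{laurent2000}: if $Q\sim\chi^2_k$, then $\mathbb P(Q\ge\xi_k^2)\le e^{-t}$. Comparing terms also shows that $\xi_k$ increases with $k$ and that $\xi_{ck}\le\sqrt c\,\xi_k$ for $c\ge1$.

\begin{proof}
The variable $Q=(\|\bm\Delta_1\|_F^2+\|\bm\Delta_2\|_F^2)/\sigma^2$ is chi-squared with $m(n_1+n_2)\le2mn$ degrees of freedom. So with probability at least $1-e^{-t}$,
\[
\|\bm\Delta_1\|_F+\|\bm\Delta_2\|_F\le\sigma\sqrt{2Q}\le\sqrt2\,\sigma\xi_{2mn}\le2\sigma\xi_{mn}.
\]
On this event, Lemma \ref{lem:lip} with $\phi$ the identity gives (a). The Gaussian feature map is $(1/r)$-Lipschitz, by the standard computation
\[
\|\phi(\bm x)-\phi(\bm y)\|^2=2-2e^{-\|\bm x-\bm y\|^2/(2r^2)}\le\|\bm x-\bm y\|^2/r^2
\]
(see \citealp{fiedler2023}, for a general account of such estimates). The same lemma therefore gives the first inequality in (b). The second holds because $\xi_{mn}\le\sqrt{n_1n_2}\,\xi_m$ and $r^2\varepsilon=\sigma^2\xi_m^2+\sqrt2\,\sigma\xi_mD\ge\sigma^2\xi_m^2$.
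\end{proof}

\end{document}
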